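# ON THE EXISTENCE OF OPTIMIZATION ALGORITHMS WITH CONVERGENT ITERATES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Polak [1] calls an algorithm on a closed subset of a Banach space convergent if the accumulation points of its iterates are solutions, and he shows how to truncate infinite subprocedures without losing this property. One would prefer the iterates themselves to converge. Particular methods are known to fail in this respect, but such examples leave open the possibility that a better method succeeds. We shall decide, for two basic classes of problems, when any method at all can succeed. No rate of convergence is demanded and no limit is put on the work.

**1.1. Abstract Problem:** We are given a closed subset $T$ of a separable real Banach space $B$ and a class of differentiable functions $f:B\to\mathbb R$, each with a nonempty set of solutions in $T$. Using only evaluations of $f$ and $\nabla f$, construct a sequence which converges to a solution. □

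**1.2. Definition:** An *implementable algorithm* draws a random seed $\omega$ and makes queries $x_1,x_2,\ldots$ in $B$, receiving the answers $(f(x_k),\nabla f(x_k))$. The query $x_k$ is a measurable function of $\omega$ and the earlier answers. The iterate $z_k$ is a measurable function of $\omega$ and the first $k$ answers. □

Iterations which use several evaluations are covered by repeating the last iterate. Computation between evaluations is free, so our negative results also hold for narrower notions of implementability.

**1.3. Definition:** A *conceptual algorithm* is defined in the same way, except that its queries are indexed by a countable well ordered set and each iterate may depend on all the answers. □

Passage to a limit is measurable, so (1.3) admits infinite subprocedures nested to any depth.

Section 2 concerns the search for a stationary point of $\frac12\|x\|^2+g(x)$ in Hilbert space, where $\nabla g$ is $L$-Lipschitz and has relatively compact range. Here the gradient method produces a relatively compact sequence and is convergent in Polak's sense. We prove that, in infinite dimension and for every $L>1$, **no implementable algorithm can guarantee convergence of its iterates to a stationary point**, even weakly and even with a fixed positive probability. Section 3 shows that this is sharp. An implementable algorithm exists if $L\le1$, if the dimension is finite, or if $f$ is twice differentiable at some stationary point. A conceptual algorithm with one infinite subprocedure per iteration exists in all cases.

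Section 4 concerns smooth convex functions which attain their minimum on a closed convex set $T$. If the bounded closed convex subsets of $T$ are weakly compact, a classical construction gives an implementable algorithm. We prove that **otherwise not even a conceptual algorithm exists**. For $T=B$, solvability of (1.1) therefore characterizes reflexivity.

Nonconvergence of particular methods is shown in [2], [3], and convergence under Łojasiewicz-type hypotheses in [2], [4], [5]. The lower bounds of [6], [7], [8] apply to general algorithms, but they limit the speed of convergence rather than its possibility. Counting nested limits follows [9]. It is known [10] that selecting an accumulation point of an arbitrary bounded sequence takes two limits. That result does not apply directly to an optimization algorithm, which may explore $f$ wherever it wishes. The closest precedent for Section 4 is the theory of regularizable linear equations with noisy data [11], where the dividing line is quasi-reflexivity.

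## 2. SMOOTH PROBLEMS IN HILBERT SPACE

**2.1. Definition:** Let $H$ be a separable Hilbert space and let $L,R>0$. We denote by $\mathcal F(L,R)$ the class of functions $f(x)=\frac12\|x\|^2+g(x)$ such that $\nabla g$ is $L$-Lipschitz and $\nabla g(H)$ is a relatively compact subset of the closed ball of radius $R$. The solutions are the stationary points. □

*Comment:* Since $x=\nabla f(x)-\nabla g(x)$, any sequence along which $\nabla f\to0$ is relatively compact and has only stationary accumulation points. Since $f$ is bounded below and $\nabla f$ is Lipschitz, this applies to minimizing sequences, so $f$ attains its minimum. It also applies to the gradient method with step size $1/(1+L)$.

**2.2. Theorem:** Suppose that $H$ is infinite dimensional, $L>1$ and $R>0$. For every implementable algorithm and every $p>0$ there is an $f\in\mathcal F(L,R)$, all of whose stationary points are global minimizers, such that the probability that $\{z_k\}$ converges weakly to a stationary point is less than $p$.

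The function will be a system of valleys. Once the algorithm has settled near the bottom of one valley, we open another which leaves that point at a very small angle, along a coordinate in which the earlier queries have almost no component. Hidden valleys and unused coordinates are familiar from [12] and [6]. Here the valley must be opened after an arbitrarily long search, without changing the earlier answers. We need three lemmas. The first prevents the bottom of a valley from being located exactly.

Fix a smooth even function $\chi$ with $\chi=1$ on $[-1,1]$, $\chi'<0$ on $(1,6)$ and $\chi=0$ on $[6,\infty)$. For $\tau\in(-1,1)$ set

$$\varphi_\tau(t)=\sum_{l=0}^\infty 8^{-l}\bigl[1-\chi(2^lt-\lfloor 2^l\tau\rfloor)\bigr].\tag{2.3}$$

A *truncation* of $\varphi_\tau$ is obtained by replacing $\chi$ by $0$ in all terms beyond some index.

**2.4. Lemma:**

(a) The functions $\varphi_\tau,\varphi_\tau',\varphi_\tau''$ are continuous and bounded uniformly in $\tau$, and $\varphi_\tau\ge0=\varphi_\tau(\tau)$.

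(b) If $0<|t-\tau|\le4$, then $(t-\tau)\varphi_\tau'(t)>0$.

(c) The truncations of all the $\varphi_\tau$ form a countable family. If $t\ne\tau$, every sufficiently long truncation of $\varphi_\tau$ agrees with $\varphi_\tau$ near $t$.

**Proof:** The series may be differentiated twice term by term. The argument of $\chi$ in term $l$ is $2^l(t-\tau)$ plus a number in $[0,1)$. This gives (a), and shows that the derivative of each term is zero or has the sign of $t-\tau$. It is nonzero when $2<2^l|t-\tau|\le4$, which gives (b). Finally, a truncation is determined by finitely many integers, and near $t\ne\tau$ the argument of $\chi$ exceeds $6$ in modulus for all large $l$. □

Next we build the junction of two valleys. Let $\rho=(L-1)/3$ and define $a\in(0,\frac12)$ by $(1-2a)^{-1}=1+\rho/4$. Let $u$ be the continuously differentiable, piecewise quadratic function which vanishes on $(-\infty,a]$ and whose second derivative equals

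$$-(1-2a)^{-1},\quad 0,\quad 1,\quad -1,\quad 0$$

on $(a,1-a)$, $(1-a,1)$, $(1,3)$, $(3,4)$, $(4,\infty)$, respectively. Integration shows that $u$ vanishes outside $[a,4]$. The function $U(z)=\frac12z^2+u(z)$ is concave on $[a,1-a]$ with end values $a^2/2$. It equals $\frac12(z-1)^2$ on $[1-a,1]$ and $(z-1)^2$ on $[1,3]$, and it increases thereafter. Thus $U\ge0$, its zeros are $0$ and $1$, and $U''\ge-\rho/4$.

Fix a smooth $\theta:\mathbb R\to[0,1]$ supported in $[a,4]$, with $\theta(1)=1$. By (2.4a) there is a $\lambda>0$ such that $\lambda\varphi_\tau(\tau+s)\max|\theta''|\le\rho s^2/4$ for all $\tau$ and $s$. Let $b(r)$ equal $1-r^2/2$ for $|r|\le1$, $(2-|r|)^2/2$ for $1\le|r|\le2$, and $0$ otherwise. For $\tau\in(-1,1)$ and $\zeta\in(0,1]$ define

$$\begin{aligned}Q(s,\eta)&=s^2u(\eta/s)+\lambda\varphi_\tau(\tau+s)\bigl[1-\theta(\eta/s)\bigr]-\rho\zeta^2\,b\Bigl(\frac{\eta-s}{\zeta}\Bigr),\\ P(s,\eta)&=\tfrac12\eta^2+Q(s,\eta),\end{aligned}\tag{2.5}$$

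where $u(\eta/s)$ and $\theta(\eta/s)$ are read as $0$ when $s=0$.

**2.6. Lemma:** The following hold on the strip $|s|\le4$.

(a) $Q$ has a Lipschitz gradient. Its values and its first and second derivatives are bounded uniformly in $\tau$ and $\zeta$, and $|Q_{\eta\eta}|\le1+2\rho$ almost everywhere.

(b) $\nabla P=0$ on the line $\eta=s$. If $0<|\eta-s|<\zeta$, then $P_\eta\neq0$.

(c) If $\eta\ne s$, then $sP_s+\eta P_\eta>0$.

(d) If $|\eta|<a|s|$ and $|\eta-s|>2\zeta$, then $Q(s,\eta)=\lambda\varphi_\tau(\tau+s)$.

**Proof:** (a) The terms containing $\eta/s$ have the form $\psi(s)v(\eta/s)$. Here $v$ has compact support and a Lipschitz derivative, while $\psi=O(s^2)$, $\psi'=O(|s|)$ and $\psi''=O(1)$. Such a term vanishes near each point $(0,\eta)$ with $\eta\ne0$. Its gradient is $O(|s|)$ and its second derivatives are bounded, so it has a Lipschitz gradient across the origin as well. The bounds for the other terms are immediate. The three terms of $Q$ contribute at most $1+\rho/4$, $\rho/4$ and $\rho$ to $|Q_{\eta\eta}|$.

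(b) We have $\frac12\eta^2+s^2u(\eta/s)=s^2U(\eta/s)\ge0$, the right side being read as $\frac12\eta^2$ at $s=0$. Hence $P\ge-\rho\zeta^2$, with equality on $\eta=s$, and so $\nabla P=0$ there. For fixed $s$ and almost every $\eta$ with $|\eta-s|<\zeta$, we have $P_{\eta\eta}\ge-\rho/4-\rho/4+\rho>0$.

(c) Put $r=(\eta-s)/\zeta$. By homogeneity,

$$sP_s+\eta P_\eta=2s^2U(\eta/s)+\lambda s\varphi_\tau'(\tau+s)\bigl[1-\theta(\eta/s)\bigr]-\rho\zeta^2rb'(r).$$

All three summands are nonnegative. The first is positive unless $\eta=s$ or $\eta=0$. If $\eta=0\ne s$, the second is positive by (2.4b).

(d) This follows from the supports of $u$, $\theta$ and $b$. □

We now chain junctions together. Use an orthonormal basis to write $x=(t,y_1,y_2,\ldots)$. Fix a smooth $\kappa:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Set

$$w(t)=\tfrac12\max\{|t|-1,0\}^2,\qquad F_0=w(t)+\tfrac12\sum_i y_i^2,$$

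$$K_0=\kappa(2t/3),\qquad W_0=\{|t|<3/2\}.$$

Stage $j\ge1$ uses a *target* $\tau_j\in(-1,1)$, a rational $\delta_j>0$, and an index $i_j>i_{j-1}$, where $i_0=0$. Let $Q_j,P_j$ be given by (2.5) with $\tau=\tau_j$ and $\zeta=1/i_j$. Put $s_j=t-\tau_j$ and $\eta_j=y_{i_j}/\delta_j$, and define

$$\begin{aligned}f_j&=F_{j-1}+\delta_j^2K_{j-1}\,\lambda\varphi_{\tau_j}(t),&\qquad F_j&=F_{j-1}+\delta_j^2K_{j-1}\,Q_j(s_j,\eta_j),\\ K_j&=K_{j-1}\,\kappa\bigl(i_j(\eta_j-s_j)\bigr),&W_j&=W_{j-1}\cap\{|\eta_j-s_j|<1/i_j\}.\end{aligned}\tag{2.7}$$

Note that $f_j$ does not depend on $i_j$, and that $K_0=\cdots=K_j=1$ on the open set $W_j$.

**2.8. Lemma:** Suppose that each $\delta_j$ lies below a suitable positive threshold, which depends only on the stages before $j$. Then:

(a) $f_j\in\mathcal F(L,2)$, and $f_j$ has exactly one stationary point, at which $t=\tau_j$.

(b) If the construction continues indefinitely, then $f_j\to f_\infty$ and $\nabla f_j\to\nabla f_\infty$ uniformly, where $f_\infty\in\mathcal F(L,2)$. Every stationary point of $f_\infty$ is a global minimizer.

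(c) Let $x$ have $t\ne\tau_j$. If $i_j$ is sufficiently large, then $f_{j+1}=f_j$ near $x$, whatever $\tau_{j+1}$ and $\delta_{j+1}$ may be.

**Proof:** We show inductively that $F_j\in\mathcal F(L,2)$ and that its stationary points lie in $W_j$. By the comment after (2.1), this implies

$$\mu_j:=\inf\{\|\nabla F_j(x)\|:x\notin W_j\}>0.$$

The case $j=0$ is clear.

Consider either of the two terms added to $F_{j-1}$ in (2.7). It depends on at most $j+1$ coordinates and vanishes unless $|s_j|\le4$. By (2.6a), its value, its gradient, and all its second derivatives except $\partial^2/\partial y_{i_j}^2$ are $O(\delta_j)$, uniformly in $\tau_j$ and $i_j$. The exceptional derivative has modulus at most $1+2\rho$. Choose the threshold below $2^{-j}$ and so small that:

- the value and the gradient are bounded by $2^{-j-1}\min\{1,\mu_0,\ldots,\mu_{j-1}\}$;
- the Hessian, with the exceptional entry deleted, has norm at most $2^{-j}\rho$.

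The function $w(t)-t^2/2$ has first and second derivatives bounded by $1$, and the exceptional entries occupy distinct diagonal positions. Hence the Hessians of $F_j-\frac12\|x\|^2$ and $f_j-\frac12\|x\|^2$ have norm at most $1+3\rho=L$ almost everywhere in the finitely many coordinates concerned. Their gradients have finite dimensional range and norm at most $2$. Thus $F_j,f_j\in\mathcal F(L,2)$.

By the choice of $\delta_j$, neither function has a stationary point outside $W_{j-1}$. On $W_{j-1}$,

$$F_j=w(t)+\sum_{l\le j}\delta_l^2P_l(s_l,\eta_l)+\tfrac12\sum_{i\notin\{i_1,\ldots,i_j\}}y_i^2.\tag{2.9}$$

At a stationary point, (2.6b) gives $\eta_l=s_l$ and $\nabla P_l=0$ for each $l<j$. The equations for $t$ and $y_{i_j}$ then give

$$s_jw'(t)+\delta_j^2\bigl(s_j\partial_sP_j+\eta_j\partial_\eta P_j\bigr)=0.$$

Since $|\tau_j|<1$, we have $s_jw'(t)\ge0$. Hence (2.6c) forces $\eta_j=s_j$, and the point lies in $W_j$. This completes the induction.

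For $f_j$ the same reduction leaves $w'(t)+\delta_j^2\lambda\varphi_{\tau_j}'(t)=0$. By (2.4b), $t=\tau_j$, and the other coordinates are then determined. This proves (a).

The chosen bounds give the uniform convergence in (b). A uniform limit of maps with relatively compact range has relatively compact range, so $f_\infty\in\mathcal F(L,2)$. Since $\|\nabla f_\infty-\nabla F_j\|\le\mu_j/2$, its stationary points lie in every $W_j$. Differentiating (2.9), letting $j\to\infty$ and using (2.6b), we find that they form the segment on which $|t|\le1$, $y_{i_l}=\delta_l(t-\tau_l)$ for all $l$, and the other coordinates vanish. The function $f_\infty$ is constant on this segment and attains its minimum there. This proves (b).

For (c), note that $y_i\to0$ as $i\to\infty$. For large $i_j$, the inequalities in (2.6d) therefore hold near $x$. There $F_j=f_j$ and $K_j=0$, so $f_{j+1}=f_j$. □

**Proof of Theorem 2.2:** Suppose that some algorithm succeeds with probability at least $p$ on every function of the stated kind. Fix integers $n>2/p$ and $N\ge8/p$. The substitution $f\mapsto\sigma^2f(\cdot/\sigma)$ preserves $L$ and multiplies $R$ by $\sigma$, so we may assume that $R=2\sqrt n$.

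Split $H$ into $n$ orthogonal infinite dimensional blocks, and let $t^m$ be the coordinate $t$ of block $m$. A *finite configuration* is a sum $h=h^1+\cdots+h^n$, where $h^m$ is a function of the form $f_j$ on block $m$, with its own stage and parameters. To *advance* a block is to replace its $f_j$ by $f_{j+1}$. We always keep the $\delta_j$ below the thresholds of (2.8). Finite configurations, and their limits under successive advances, then belong to $\mathcal F(L,R)$ and have only global minimizers as stationary points.

*Choice of targets.* Put $c=1/(2N)$ and take $N$ disjoint open intervals of length $4c$ in $(-1,1)$. For each block, stage and interval, draw a candidate target uniformly from the open middle half of that interval, all draws being independent. Only these candidates will be used. A finite configuration is then specified by finitely many integers and rationals, so there are countably many specifications.

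Fix a specification, a block $m$, the seed, and all candidates except the current target $\tau$ of that block. Suppose that some query has $t^m=\tau$, and consider the first such query. By (2.4c), the same query is made when $\varphi_\tau$ is replaced by a sufficiently long truncation. There are countably many truncations, each producing countably many queries. Hence only countably many values of $\tau$ can be hit. By Fubini's theorem, we can fix the candidates so that

$$\text{on every finite configuration, almost surely no query has }t^m\text{ equal to the current target of block }m,\ \ m=1,\ldots,n.\tag{2.10}$$

*Positions.* A *position* is a triple $(h,k,\varepsilon)$ consisting of a finite configuration, a positive integer and a positive number. A *step* leads to a position $(h',k',\varepsilon')$ with $k'>k$ and $\varepsilon'\le\varepsilon/2$, where $h'$ is either $h$ or $h$ with one block advanced. We require the runs on $h$ and $h'$, with the same seed, to have the same first $k$ queries and answers with probability at least $1-\varepsilon/2$. By (2.10) and (2.8c), any block can be advanced in one step, with its new target in any prescribed interval: it suffices to take $i_j$ large.

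An infinite sequence of steps has a limit function $h_\infty$. Summing the exceptional probabilities, and using the convergence of values and gradients, we obtain for each position $(h,k,\varepsilon)$ in the sequence

$$\Pr\{\text{the runs on }h\text{ and }h_\infty\text{ agree up to time }k\}\ge1-\varepsilon.\tag{2.11}$$

Say that a run *moves* during a time interval if two iterates with indices in that interval differ by at least $c$ in one of the coordinates $t^1,\ldots,t^n$.

*Claim.* Let $0\le m\le n$. From any position $(h,k,\varepsilon)$ we can reach a position $(h',k',\varepsilon')$, by a finite positive number of steps advancing only blocks $1,\ldots,m$, such that the run on $h'$ moves during $[k,k']$ with probability at least $mp/2$.

This is trivial for $m=0$. Assume it for $m-1$. For the run on $h$, one of the $N$ intervals, say $J$, contains $t^m(z_k)$ with probability at most $1/N\le p/8$. Take a step which leaves $h$ unchanged and reduces the tolerance below $p/8$. Next advance block $m$ with a target $\tau\in J$, reaching a position $(h_0,k_0,\varepsilon_0)$. Now apply the case $m-1$ repeatedly. We obtain positions $(h_r,k_r,\varepsilon_r)$, with $k_r\to\infty$ and $\varepsilon_r\to0$, and a limit function $h_\infty$. Consider three events for the run on $h_\infty$.

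(i) Let $D$ be the event that it moves during $[k_{r-1},k_r]$ for infinitely many $r$. By (2.11), each of these moves has probability at least $(m-1)p/2-\varepsilon_r$. Hence $\Pr D\ge(m-1)p/2$.

(ii) Let $E$ be the event that it converges weakly to a stationary point. Then $\Pr E\ge p$, and $E$ is disjoint from $D$. Block $m$ has not been advanced again, so on $E$ the coordinate $t^m$ of the iterates tends to $\tau$, by (2.8a).

(iii) Let $A$ be the event $t^m(z_k)\in J$. By (2.11), $\Pr A\le p/4$.

The distance from $\tau$ to the complement of $J$ exceeds $c$. Hence the run moves during $[k,\infty)$ on $D\cup(E\setminus A)$, an event of probability at least $mp/2+p/4$. For large $r$ it therefore moves during $[k,k_r]$ with probability at least $mp/2+\varepsilon_r$. By (2.11), the position $(h_r,k_r,\varepsilon_r)$ has the property claimed.

For $m=n$ the claim gives a probability of at least $np/2>1$, which is a contradiction. □

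## 3. CASES IN WHICH CONVERGENCE CAN BE SECURED

We first show that one infinite subprocedure per iteration removes the obstacle. The selection rule is the usual proof of the Bolzano–Weierstrass theorem; compare [10]. Let $\{d_l\}$ be dense in $H$, and let $c_m(x)$ be the least $l$ with $\|x-d_l\|<2^{-m}$. Let $x_1,x_2,\ldots$ be the iterates of the gradient method with step size $1/(1+L)$.

**3.1. Conceptual Algorithm:**

0. Set $i=1$.
1. For $j=0,1,2,\ldots$, let $y_j$ be the earliest of $x_i,\ldots,x_{i+j}$ at which $(c_1,\ldots,c_i)$ is lexicographically smallest.
2. Set $z_i=\lim_jy_j$, increase $i$ by one, and go to 1. □

**3.2. Theorem:** For every $f\in\mathcal F(L,R)$, the iterates of (3.1) converge in norm to a stationary point.

**Proof:** Since $\{x_k\}$ is relatively compact, each $c_m$ takes finitely many values on it. Hence $\{y_j\}$ is eventually constant. For $i\ge m$, the vector $(c_1,\ldots,c_m)(z_i)$ is the lexicographic minimum of $(c_1,\ldots,c_m)(x_k)$ over $k\ge i$. It is nondecreasing in $i$, and so eventually constant. Thus $\{z_i\}$ is Cauchy. Each $z_i$ is an $x_k$ with $k\ge i$, so $\nabla f(z_i)\to0$. □

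*Comment:* Every truncation of the subprocedure in (3.1) is convergent in Polak's sense, since it too selects some $x_k$ with $k\ge i$. Under the hypotheses of (2.2), no truncation rule, adaptive or open loop, preserves the conclusion of (3.2).

The next algorithm combines a Lyapunov–Schmidt reduction with an exhaustive search. Let $\Pi_n$ be the projection on the span of the first $n$ basis vectors, which we identify with $\mathbb R^n$. For $v\in\mathbb R^n$ define

$$\xi_0(v)=v,\qquad \xi_{m+1}(v)=v-(I-\Pi_n)\nabla g(\xi_m(v)).\tag{3.3}$$

Then $\xi_m-\xi_{m+1}=(I-\Pi_n)\nabla f(\xi_m)$, and by induction $\xi_m$ is $(1+L)^m$-Lipschitz in $v$.

**3.4. Implementable Algorithm:**

0. Set $n=1$.
1. Set $k=0$ and start an ordered list containing only the cube $[-R,R]^n$.
2. Replace each cube, in its place in the list, by a finite subdivision into closed cubes of diameter at most $2^{-k}(1+L)^{-k-1}$. Delete each cube whose center $v$ has $\|\nabla f(\xi_m(v))\|>2^{1-m}$ for some $m\le k$.
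3. If the list is empty, increase $n$ by one and go to 1. Otherwise let $v_k$ be the center of the first cube, report the iterate $\xi_k(v_k)$, increase $k$ by one, and go to 2. □

**3.5. Theorem:** Let $f\in\mathcal F(L,R)$. Suppose that $H$ is finite dimensional, or that $\nabla f$ is Fréchet differentiable at some stationary point. Then the iterates of (3.4) converge in norm to a stationary point.

**Proof:** We first find $n$ and $v\in[-R,R]^n$ such that

$$\|\nabla f(\xi_m(v))\|\le2^{-m}\quad\text{for all }m.\tag{3.6}$$

In finite dimension, take $n=\dim H$ and any stationary point. Otherwise let $x^*$ be the stationary point in the hypothesis. The derivative $G$ of the compact map $\nabla g$ at $x^*$ is a compact operator [13], so $\|(I-\Pi_n)G\|\to0$. Hence there is an $r>0$ such that, for all large $n$,

$$\|(I-\Pi_n)(\nabla g(x)-\nabla g(x^*))\|\le\tfrac12\|x-x^*\|\quad\text{whenever }\|x-x^*\|\le r.$$

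Take $v=\Pi_nx^*$, with $n$ so large that also $\|v-x^*\|\le\min\{r,1/(1+L)\}$. Since $x^*=-\nabla g(x^*)$, (3.3) gives $\|\xi_m(v)-x^*\|\le2^{-m}/(1+L)$, and (3.6) follows.

A cube containing a point which satisfies (3.6) is never deleted. Therefore $n$ is eventually constant. Fix a value $k_0$ in the final run of the loop. For $k\ge k_0$, the ancestor at level $k_0$ of the first cube can only move forward in a finite list, so it is eventually constant. It follows that $\{v_k\}$ converges.

For $m\le k$, the test in 2 gives $\|\xi_k(v_k)-\xi_m(v_k)\|\le2^{2-m}$. Since $\xi_m(v_k)$ converges for each fixed $m$, the iterates are Cauchy. Their gradients have norm at most $2^{1-k}$. □

**3.7. Corollary:** There is an implementable algorithm whose iterates converge to a stationary point for every $f\in\mathcal F(L,R)$ if and only if $L\le1$ or $H$ is finite dimensional.

**Proof:** By (2.2) and (3.5), only the case $L\le1$ remains. Then $f$ is convex, and the distance from the gradient iterates to any minimizer is nonincreasing. Some minimizer is an accumulation point, so the whole sequence converges. □

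## 4. CONVEX PROBLEMS

Let $T$ be a nonempty closed convex subset of a separable Banach space $B$. Let $\mathcal C(T)$ be the class of convex functions on $B$ which have a $1$-Lipschitz gradient and attain their minimum over $T$.

**4.1. Theorem:**

(a) If every bounded closed convex subset of $T$ is weakly compact, there is a deterministic implementable algorithm whose iterates converge in norm to a minimizer for every $f\in\mathcal C(T)$.

(b) Otherwise, for every conceptual algorithm there is an $f\in\mathcal C(T)$, with a unique minimizer, such that the iterates converge weakly to that minimizer with probability zero.

Part (a) is essentially classical. It combines Tikhonov regularization [14] and cutting planes [15] with an $\varepsilon$ test of the kind used in [1]. The new assertion is (b).

**Proof of (a):** By Kadec's theorem [16], $B$ has an equivalent strictly convex norm for which weak convergence together with convergence of norms implies norm convergence. We use this norm. Let $\{d_i\}$ be dense in $T$, and put

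$$\underline f_k(x)=\max_{i\le k}\{f(d_i)+\langle\nabla f(d_i),x-d_i\rangle\}.$$

Start with $\varepsilon=1$ and $z_0=d_1$. At time $k$, query $d_k$ and test whether

$$\min_{i\le k}\{f(d_i)+\varepsilon\|d_i\|^2\}\le\inf_{x\in T}\{\underline f_k(x)+\varepsilon\|x\|^2\}+\varepsilon^2.\tag{4.2}$$

The test needs no further evaluations of $f$. If it holds, let $z_k$ be the first $d_i$ attaining the minimum on the left, and halve $\varepsilon$. Otherwise set $z_k=z_{k-1}$.

We have $\underline f_k\uparrow f$ on $T$. The sublevel sets of $\underline f_k+\varepsilon\|\cdot\|^2$ in $T$ are weakly compact and decrease with $k$. Hence, for fixed $\varepsilon$, both the minimum and the infimum in (4.2) tend to $\min_T(f+\varepsilon\|\cdot\|^2)$. The test is therefore passed infinitely often.

Let $x^\circ$ be the minimizer of least norm, which exists by weak compactness and is unique by strict convexity. When (4.2) holds,

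$$f(z_k)+\varepsilon\|z_k\|^2\le f(x^\circ)+\varepsilon\|x^\circ\|^2+\varepsilon^2.$$

Thus $f(z_k)\to f(x^\circ)$ and $\limsup\|z_k\|\le\|x^\circ\|$. Every weak cluster point equals $x^\circ$, so $z_k\to x^\circ$ weakly, and then in norm. □

For (b), let $\mathcal S$ be the set of finite strings of nonnegative integers. A *tree* is a subset $\Lambda\subset\mathcal S$ closed under initial segments. The trees form a compact subset of $\{0,1\}^{\mathcal S}$. A *branch* is an infinite sequence $\pi=(\pi_0,\pi_1,\ldots)$ whose initial segment $\pi|k$ of length $k$ lies in $\Lambda$ for every $k$. Trees have been coded by basic sequences for other purposes, for example in [17].

**4.3. Lemma:** Let $T'\subset T$ be bounded, closed, convex and not weakly compact, with $0\notin T'$. There are functionals $a_s\in B^*$, $s\in\mathcal S$, and, for each tree $\Lambda$, a convex function $f_\Lambda$ with $1$-Lipschitz gradient, such that:

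(a) The map $(\Lambda,x)\mapsto(f_\Lambda(x),\nabla f_\Lambda(x))$ is continuous.

(b) If $\Lambda$ has exactly one branch $\pi$, then $f_\Lambda$ has a unique minimizer $x_\pi$ on $B$. It lies in $T'$, and $a_s(x_\pi)$ is positive if $s$ is an initial segment of $\pi$ and zero otherwise.

**Proof:** A bounded set which is bounded away from zero and is not relatively weakly compact contains a basic sequence [18, Theorem 1.5.6]. Choose such a sequence $\{b_n\}$ in $T'$, and a $\beta_0\in B^*$ with $\inf_{T'}\beta_0>0$. After passing to a subsequence, $\sum|\beta_0(b_n)-\gamma|<\infty$ for some $\gamma>0$. The coordinate functionals $a_n$ are uniformly bounded, and we extend them to $B$ with the same norms. Then

$$\beta=\gamma^{-1}\Bigl(\beta_0-\sum_n(\beta_0(b_n)-\gamma)a_n\Bigr)$$

belongs to $B^*$ and satisfies $\beta(b_n)=1$ for all $n$. Relabel the $b_n$ and $a_n$ by $\mathcal S$. By separability, the closed span $Y$ of the $b_s$ is the common kernel of countably many $\psi_l\in B^*$.

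Writing $si$ for the string $s$ followed by $i$, consider the countable system

$$\begin{gathered}\pm\psi_l(x)\le0,\qquad a_s(x)\ge0,\qquad a_\emptyset(x)\le\tfrac12,\qquad\beta(x)\ge1,\\ \sum_{i\le n}a_{si}(x)\le\tfrac12a_s(x)\quad(s\in\mathcal S,\ n\ge0),\qquad a_s(x)\le0\quad(s\notin\Lambda).\end{gathered}\tag{4.4}$$

List all the inequalities which can occur as $\ell_j(x)\le0$, $j\ge1$, with $\ell_j$ affine. Define

$$f_\Lambda(x)=\sum_j\frac{2^{-j-1}\max\{\ell_j(x),0\}^2}{(1+|\ell_j(0)|+\|\nabla\ell_j\|)^2},$$

where the sum is over the inequalities present for $\Lambda$. This function is convex with $1$-Lipschitz gradient. The series and its derivative converge uniformly in $\Lambda$ and on bounded sets, which gives (a).

Let $\pi$ be the only branch of $\Lambda$. The point $x_\pi=\sum_{k\ge0}2^{-k-1}b_{\pi|k}$ lies in $T'$ and satisfies (4.4). Hence the minimizers of $f_\Lambda$ are exactly the solutions of (4.4).

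Let $x$ be any solution. Then $x\in Y$, so $\sum_sa_s(x)=\beta(x)\ge1$. On the other hand, the coordinates indexed by strings of length $k$ have sum at most $2^{-k-1}$. Equality must therefore hold throughout:

$$a_\emptyset(x)=\tfrac12,\qquad \sum_ia_{si}(x)=\tfrac12a_s(x)\quad\text{for every }s.$$

So every string with a positive coordinate lies in $\Lambda$ and has a successor with a positive coordinate. Such a string lies on a branch, which must be $\pi$. Hence $x=x_\pi$. □

We use two standard facts [19, Theorems 13.7 and 22.3]. Write $\mathcal D=\{0,1\}^{\mathbb N}$.

(A) Every Borel subset of a Polish space is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous bijection.

(B) For each countable ordinal $\alpha\ge1$ there is a Borel set $\mathcal U\subset\mathcal D\times(\mathcal D\times\mathbb N)$ whose sections $\mathcal U_\xi$ include every $\mathbf\Sigma^0_\alpha$ subset of $\mathcal D\times\mathbb N$.

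**Proof of (4.1b):** After a translation we may apply (4.3). Run the algorithm on $f_\Lambda$. By (4.3a) and transfinite induction, all queries and iterates are jointly measurable in $(\Lambda,\omega)$.

Define $\sigma(\Lambda,\omega)\in\mathcal D$ by setting $\sigma_n=1$ if and only if some string $s$ of length $2n+1$ ending in $1$ has $\liminf_ka_s(z_k)>0$. Suppose that $\Lambda$ has a unique branch $\pi$, whose even-numbered entries are $0$ or $1$. By (4.3b),

$$z_k\to x_\pi\text{ weakly}\quad\Longrightarrow\quad\sigma(\Lambda,\omega)=(\pi_0,\pi_2,\pi_4,\ldots).\tag{4.5}$$

Construct $d(\Lambda)\in\mathcal D$ one digit at a time. At each place take the digit which makes agreement with $\sigma(\Lambda,\cdot)$ up to that place less probable, taking $0$ in a tie. The probability of agreement is at least halved each time, so

$$\Pr\{\sigma(\Lambda,\omega)=d(\Lambda)\}=0\quad\text{for every }\Lambda.\tag{4.6}$$

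By Fubini's theorem $d$ is Borel. Hence $\{(\Lambda,n):d(\Lambda)_n=1\}$ is $\mathbf\Sigma^0_\alpha$ for some countable $\alpha$. Take $\mathcal U$ from (B), and define a Borel map $e:\mathcal D\to\mathcal D$ by setting $e(\xi)_n=1$ if and only if $(\xi,n)\in\mathcal U_\xi$.

By (A), the graph of $e$ is the image of a closed set $C\subset\mathbb N^{\mathbb N}$ under a continuous bijection $\Phi$. Let $\Gamma\subset\mathcal D\times\mathbb N^{\mathbb N}$ consist of the pairs $(\xi,\pi)$ such that

$$(\pi_1,\pi_3,\ldots)\in C\quad\text{and}\quad\Phi(\pi_1,\pi_3,\ldots)=\bigl(\xi,(\pi_0,\pi_2,\ldots)\bigr).$$

This set is closed. For each $\xi$ it contains exactly one pair $(\xi,\pi)$, and the even-numbered entries of that $\pi$ form $e(\xi)$. Define the tree

$$\Lambda_\xi=\{\pi|k:\ k\ge0,\ (\xi',\pi)\in\Gamma\text{ for some }\xi'\text{ with }\xi'|k=\xi|k\}.$$

Membership of a string of length $k$ depends only on $\xi|k$, so $\xi\mapsto\Lambda_\xi$ is continuous. Since $\Gamma$ is closed, the only branch of $\Lambda_\xi$ is the $\pi$ paired with $\xi$.

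By continuity, $\{(\xi,n):d(\Lambda_\xi)_n=1\}$ is $\mathbf\Sigma^0_\alpha$, so it equals $\mathcal U_{\xi^*}$ for some $\xi^*$. Setting $\xi=\xi^*$ gives $d(\Lambda_{\xi^*})=e(\xi^*)$. By (4.5) and (4.6), the algorithm converges weakly to the minimizer of $f_{\Lambda_{\xi^*}}$ with probability zero. □

**4.7. Corollary:** For a separable Banach space $B$, the following are equivalent:

(i) $B$ is reflexive.

(ii) Some implementable algorithm converges in norm to a minimizer of every $f\in\mathcal C(B)$.

(iii) Some conceptual algorithm converges weakly, with positive probability, to a minimizer of every $f\in\mathcal C(B)$.

**Proof:** Apply (4.1) with $T=B$, recalling that $B$ is reflexive if and only if its unit ball is weakly compact. □

*Comment:* Theorem (4.1b) applies to the unit ball of $C[0,1]$ and to the set of probability densities in $L_1[0,1]$. Since the minimizer is unique, it also rules out relatively compact sequences which are convergent in Polak's sense.

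## 5. CONCLUSION

For the smooth problems of Section 2, in infinite dimension and with $L>1$, the accumulation points in Polak's definition cannot be replaced by limits for any implementable method. Implementation has a real cost there: a conceptual algorithm converges to a point, and nothing implementable does so on the whole class. For smooth convex problems the situation is different. Either an implementable algorithm converges or no amount of nesting helps, and weak compactness decides which.

The algorithms in Sections 3 and 4 rely on exhaustive search and serve only to establish existence. We make no claim about their efficiency. We also leave open whether the arbitrarily small probability in (2.2) can be replaced by zero, as it is in (4.1).
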